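# AN EXACT CRITERION FOR AVERAGE-OPTIMAL ADAPTIVE POLICIES: SEMI-MARKOV DECISION PROCESSES WITH A σ-COMPACT PARAMETER SPACE AND ONE ERGODIC POLICY

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semi-Markov decision processes on Borel spaces whose law of motion, costs and holding times depend on an unknown parameter. Costs and holding times need not be observed, and no identifiability is assumed. We assume uniform bounds on the mean costs and holding times, a moment bound, and one stationary policy that is uniformly ergodic in the Cesàro sense for each parameter. The parameter space is σ-compact, and the model is continuous in the parameter at each fixed state and action (setwise for the next state). Within a class containing all bounded Baire-one functions of the parameter, we determine which bounds on the long-run cost per unit time a single policy can guarantee almost surely. When the optimality equation has bounded solutions, this gives a necessary and sufficient condition for an average-optimal adaptive policy to exist. If the condition fails, it gives the least worst-case excess cost. An age replacement problem with an unobserved failure cost illustrates the result.

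## 1. Introduction

A controller wishes to minimize the long-run cost per unit time of a semi-Markov decision process (semi-MDP) without knowing one of its parameters. The classical method is to estimate the parameter and act on the estimate; see Mandl [14] and Hernández-Lerma [10]. Kurano [13, Theorem 4.2] obtained an almost surely average-optimal policy in this way for Borel state and action spaces. He assumed a compact parameter space, a minorization valid for all actions, uniform continuity of the discrepancy in the optimality equation, and a contrast function that identifies the parameter.

Kumar and Becker [12] removed identifiability for finite models, and Borkar [3] did so for countable state spaces. Stettner [19] and Duncan, Pasik-Duncan and Stettner [5] obtained nearly optimal strategies on general state spaces. In these papers the cost function does not involve the parameter. Ryabko and Hutter [18] treated countable classes of general environments with observed rewards, and asked for necessary and sufficient conditions that do not rely on countability.

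In the model of [13] the cost does involve the parameter, so two parameters may produce the same observations and still call for different actions. Rustichini [17] found what can be guaranteed in this situation in repeated games. Foster, Foster, Golowich and Rakhlin [7] bounded the sample complexity of decision making with hidden rewards in independent rounds. The closest results with a controlled state concern finite discounted models in which each reward is either revealed or hidden. For these, Parisi et al. [15] called a model solvable if one policy is optimal for all models indistinguishable from it, and Kazemipour et al. [11] gave an algorithm that learns a policy optimal for the worst such model.

Here we give an exact criterion for the almost sure average cost on Borel spaces. We assume the bounds of Condition 1, one ergodic policy (Condition 2), a σ-compact parameter space (A1) and pointwise continuity in the parameter (A2). Let $h$ be a bounded function of the parameter that is a decreasing limit of bounded lower semicontinuous functions. Theorem 4.1 states that one policy keeps the long-run cost below $h(\theta)$ for all $\theta$ if and only if the following holds: for every probability $\lambda$ on a set of indistinguishable parameters, the ordinary Markov decision process with one-step cost
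$$\int\{c_\theta(x,a)-h(\theta)\tau_\theta(x,a)\}\,\lambda(d\theta)$$
has optimal average cost at most zero. Here $c_\theta$ and $\tau_\theta$ are the mean cost and the mean holding time.

When the optimality equation has bounded solutions, Theorem 4.2 therefore replaces the identifiability hypothesis of [13] by a condition that is also necessary. It also gives the exact loss when that condition fails. This answers the question of [18] for the families considered here, though not for general environments. Since [13, Theorem 4.2] does not assume continuity of the law of motion, we recover its existence assertion separately, with Condition 2 and the optimality equation in place of the minorization (Theorem 3.2). Forced experiments go back to Fox and Rolph [8], and the use of the minimax theorem to meet many cost constraints at once goes back to Blackwell [2]. We obtain no rates of convergence.

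Section 2 describes the model. Section 3 reduces the almost sure problem to finite horizons, for an arbitrary parameter set. Section 4 proves the criterion, and Section 5 applies it to age replacement.

## 2. The Model and Attainable Bounds

The state space $S$, the action space $A$ and the space $Z$ of additional observations are Borel subsets of complete separable metric spaces. The sets $A(x)$ of available actions are non-empty, and $K=\{(x,a):a\in A(x)\}$ is Borel. For now the parameter space $\Theta$ is any non-empty set.

For each $\theta\in\Theta$ we are given a Borel transition probability $Q(\cdot|x,a,\theta)$ from $K$ to $Z\times S$, with marginal $Q^S$ on $S$. We are also given a Borel cost $c(x,a,z,x',\theta)$ and a Borel holding time $\tau(x,a,z,x',\theta)>0$. Their means under $Q(\cdot|x,a,\theta)$ are written $c_\theta(x,a)$ and $\tau_\theta(x,a)$.

The controller sees only the sequence $X_0,\Delta_0,Z_1,X_1,\Delta_1,\dots$ of states, actions and observations. Policies are universally measurable and may depend on the history. As in [13], they may use auxiliary random variables whose law does not depend on $\theta$. A *Markov* policy draws $\Delta_t$ from a kernel depending only on $t$ and $X_t$. The law of the observed sequence under the policy $\pi$ and the initial distribution $\mu$ is $P^\mu_{\theta,\pi}$, or $P^x_{\theta,\pi}$ if $X_0=x$. The supremum norm is $\|\cdot\|$.

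The next two conditions are assumed in all lemmas and theorems of Sections 2–4.

**Condition 1.** There are constants $C_0$ and $0<\tau_*\le\tau^*$ such that $|c_\theta|\le C_0$ and $\tau_*\le\tau_\theta\le\tau^*$ for all $\theta$. For each $\theta$ there is $p\in(1,2]$ with
$$\sup_{(x,a)\in K}\int(|c|^p+\tau^p)\,dQ(\cdot|x,a,\theta)<\infty .$$

**Condition 2.** There is a Borel randomized stationary policy $\delta$ with the following property. Put $P_\theta(D|x)=\int Q^S(D|x,a,\theta)\,\delta(da|x)$. For each $\theta$ there are a probability $\nu_\theta$ and a finite number $B(\theta)$ such that
$$\Big|\sum_{t=0}^{n-1}P_\theta^t(D|x)-n\nu_\theta(D)\Big|\le B(\theta)\quad\text{for all } n,\ x \text{ and Borel } D\subset S. \tag{2.1}$$

We take $B(\theta)$ to be the least such number. It need not be bounded in $\theta$, and no other policy is required to be ergodic.

The following condition is used only where it is mentioned.

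**Condition(\*).** For each $\theta$ there are a number $g^*(\theta)$ and a bounded lower semianalytic function $v_\theta$ on $S$ such that $\inf_{a\in A(x)}d_\theta(x,a)=0$ for all $x$, where
$$d_\theta(x,a)=c_\theta(x,a)-g^*(\theta)\tau_\theta(x,a)+\int v_\theta(x')\,Q^S(dx'|x,a,\theta)-v_\theta(x).$$

The cost per unit time is
$$W_T(\theta)=\frac{\sum_{t<T}c(X_t,\Delta_t,Z_{t+1},X_{t+1},\theta)}{\sum_{t<T}\tau(X_t,\Delta_t,Z_{t+1},X_{t+1},\theta)} .$$

**Definition.** A bounded function $h$ on $\Theta$ is *attainable* if there is one policy $\pi$ such that
$$\limsup_{T\to\infty}W_T(\theta)\le h(\theta)\quad P^x_{\theta,\pi}\text{-a.s. for all }\theta\in\Theta,\ x\in S.$$
Under Condition(\*), a policy is *average-optimal* if $W_T(\theta)\to g^*(\theta)$ almost surely for all $\theta$ and $x$.

Put $\psi^h_\theta=c_\theta-h(\theta)\tau_\theta$. Under Condition(\*), telescoping gives, for every policy and initial distribution,
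$$E\sum_{t<T}\psi^{g^*}_\theta(X_t,\Delta_t)=E\sum_{t<T}d_\theta(X_t,\Delta_t)+E[v_\theta(X_0)-v_\theta(X_T)]. \tag{2.2}$$
By [1, Propositions 7.48 and 7.50], for each $\varepsilon>0$ there is an analytically measurable $f$ with $f(x)\in A(x)$ and $d_\theta(x,f(x))\le\varepsilon$ for all $x$. We call $f$ an *$\varepsilon$-minimizer* for $\theta$. It follows from (2.2) that $|g^*|\le C_0/\tau_*$.

We shall use the martingale strong law [9, Theorem 2.18]: if $\xi_j$ are martingale differences and $\sum_j j^{-p}E|\xi_j|^p<\infty$ for some $p\in(1,2]$, then $j^{-1}\sum_{i\le j}\xi_i\to0$ almost surely.

**Lemma 2.1.** Fix $\theta$, a policy and an initial state.

(a) Almost surely, $\limsup W_T(\theta)\le h(\theta)$ if and only if $\limsup T^{-1}\sum_{t<T}\psi_\theta^h(X_t,\Delta_t)\le0$.

(b) Under Condition(\*), $\liminf W_T(\theta)\ge g^*(\theta)$ almost surely. Hence an average-optimal policy exists if and only if $g^*$ is attainable.

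*Proof:* By the strong law, replacing $c,\tau$ in $W_T$ by $c_\theta,\tau_\theta$ changes the numerator and the denominator by $o(T)$. The new denominator lies between $\tau_*T$ and $\tau^*T$, which gives (a).

Part (b) is [13, Theorem 2.1]. Indeed, $\sum_{t<T}(\psi_\theta^{g^*}-d_\theta)(X_t,\Delta_t)$ is a bounded term plus a martingale with bounded increments, and $d_\theta\ge0$. Q.E.D.

**Remark 2.1.** Condition(\*\*) of [13] requires $Q^S(\cdot|x,a,\theta)\ge\tau_\theta(x,a)\gamma(\cdot|\theta)$ for all $(x,a)$, with a non-zero measure $\gamma(\cdot|\theta)$. It implies Condition(\*) by [13, Theorem 3.1]. By Doeblin's theorem it also implies (2.1) for every $\delta$, with $\nu_\theta\ge\tau_*\gamma(\cdot|\theta)$. Our conditions are strictly weaker. For example, Condition(\*) and Condition 2 hold for every family of finite communicating models, with $\delta$ uniform on $A(x)$.

## 3. Finite Horizons and Related Results

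In this section we show that it is enough to control expected costs over a sequence of finite horizons.

A *block* is a pair $b=(\pi,n)$ consisting of a policy and a horizon $n\ge1$. For a bounded Borel function $\psi$ on $K$ put
$$V_\theta(b,\psi)=\frac1n\,E^{\nu_\theta}_{\theta,\pi}\sum_{t<n}\psi(X_t,\Delta_t).$$

A *trial of order $k$* of the block $b$ runs as follows. Draw $U$ uniformly from $\{0,\dots,k-1\}$ and use $\delta$ for $U$ steps. Then start $\pi$ afresh and use it for $n$ steps. Finally use $\delta$ for $k-U$ steps. A trial lasts exactly $n+k$ steps. By (2.1), given the history before the trial, the law $\mu$ of the state at which $\pi$ starts satisfies
$$\sup_D|\mu(D)-\nu_\theta(D)|\le B(\theta)/k. \tag{3.1}$$
A trial of order $k=\lceil\sqrt n\,\rceil$ is called a *cycle* of $b$. Its length is denoted by $\ell(b)$.

**Lemma 3.1.** Let $\xi$ be the sum of $\psi(X_t,\Delta_t)$ over a cycle of $b=(\pi,n)$. Then
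$$\big|\ell(b)^{-1}E[\xi\mid\text{history before the cycle}]-V_\theta(b,\psi)\big|\le\frac{2\|\psi\|(1+B(\theta))}{\sqrt n}.$$

*Proof:* By (3.1), the expected sum over the $n$ steps of $\pi$ is within $2n\|\psi\|B(\theta)/k$ of $nV_\theta(b,\psi)$. The other $k$ steps contribute at most $k\|\psi\|$ in absolute value. Replacing $nV_\theta$ by $(n+k)V_\theta$ costs at most another $k\|\psi\|$. Divide by $n+k$ and use $k\ge\sqrt n$ and $k/(n+k)\le1/\sqrt n$. Q.E.D.

**Theorem 3.1.** For a bounded function $h$ on $\Theta$ the following are equivalent.

(a) $h$ is attainable.

(b) There is a policy $\pi$ such that, for all $\theta$ and $x$,
$$\limsup_{T\to\infty}\frac{E^x_{\theta,\pi}\sum_{t<T}c_\theta(X_t,\Delta_t)}{E^x_{\theta,\pi}\sum_{t<T}\tau_\theta(X_t,\Delta_t)}\le h(\theta).$$

(c) There are blocks $b_r=(\pi^r,n_r)$ with $n_r\to\infty$ such that $\limsup_{r}V_\theta(b_r,\psi^h_\theta)\le0$ for every $\theta$.

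*Proof:* The inequality in (b) is equivalent to $\limsup T^{-1}E^x_{\theta,\pi}\sum_{t<T}\psi_\theta^h(X_t,\Delta_t)\le0$. So (a) implies (b) by Lemma 2.1 and Fatou's lemma. Applying Fatou's lemma again, with respect to $\nu_\theta(dx)$, gives (c) with $b_r=(\pi,r)$.

Assume (c). Choose $r(j)\to\infty$ so slowly that $\ell_j=\ell(b_{r(j)})$ is $O(j^{1/4})$. Consider the policy that performs, for $j=1,2,\dots$, one cycle of $b_{r(j)}$. Fix $\theta$ and $x$, and let $\xi_j$ be the sum of $\psi^h_\theta$ over the $j$-th cycle.

By Lemma 3.1 and (c), $E[\xi_j\mid\text{past}]\le\varepsilon_j\ell_j$ for some non-random $\varepsilon_j\ge0$ tending to $0$. Since $|\xi_j|\le\|\psi_\theta^h\|\ell_j$ and $\sum_j\ell_j^2/j^2<\infty$, the strong law gives
$$\sum_{i\le j}\xi_i\le\sum_{i\le j}\varepsilon_i\ell_i+o(j)\quad\text{a.s.}$$
The right side is $o(T_j)$, where $T_j=\ell_1+\dots+\ell_j\ge j$. An unfinished cycle contributes $O(j^{1/4})=o(T_j)$. Lemma 2.1(a) now gives (a). Q.E.D.

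A *test* is a triple $e=(\pi,t,u)$, where $\pi$ is a Markov policy, $t\ge0$, and $u$ is a Borel function from $K\times Z\times S$ to $[0,1]$. Its value is
$$y_e(\theta)=E^{\nu_\theta}_{\theta,\pi}\,u(X_t,\Delta_t,Z_{t+1},X_{t+1}).$$

**Lemma 3.2.** Let $\mathcal E$ be a finite set of tests and let $\eta>0$. There is a procedure of fixed duration that produces estimates $\hat y_e$ such that, for every $\theta$ and every initial distribution,
$$E\max_{e\in\mathcal E}|\hat y_e-y_e(\theta)|\le\eta\,(1+B(\theta)).$$

*Proof:* For each $e=(\pi,t,u)$ perform $k$ trials of order $k$ of the block $(\pi,t+1)$. Evaluate $u$ at the last step of $\pi$ in each trial, and let $\hat y_e$ be the average of these values.

By (3.1), the conditional mean of each value is within $B(\theta)/k$ of $y_e(\theta)$. The deviations from the conditional means are orthogonal and bounded by $1$. Hence $E|\hat y_e-y_e(\theta)|\le B(\theta)/k+k^{-1/2}$. Sum over $e$ and take $k\ge(|\mathcal E|/\eta)^2$. Q.E.D.

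We first apply these tools to the case in which a contrast function is available.

**Theorem 3.2.** Assume Condition(\*). Let $\Theta$ be a compact metric space, and let $\theta\mapsto d_\theta$ be continuous in the supremum norm. Suppose there is a bounded function $m(x,a,z,x',\theta')$, Borel for each fixed $\theta'$, such that for every $\theta$ the function
$$M_\theta(\theta')=E^{\nu_\theta}_{\theta,\delta}\,m(X_0,\Delta_0,Z_1,X_1,\theta')$$
is continuous and has $\theta$ as its only minimizer. Then an average-optimal policy exists.

*Proof:* We may assume $0\le m\le1$. Let $F_r$ be a finite $1/r$-net of $\Theta$. The policy $\pi^r$ first estimates $M_\theta$ on $F_r$ by Lemma 3.2, with $\eta=1/r$. It then selects a minimizer $\hat\theta_r\in F_r$ of the estimate, and afterwards uses a $(1/r)$-minimizer for $\hat\theta_r$. Let $n_r$ be $r$ times the duration of the estimation, and put $b_r=(\pi^r,n_r)$.

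For each $\theta$,
$$M_\theta(\theta)\le E\,M_\theta(\hat\theta_r)\le\min_{F_r}M_\theta+2(1+B(\theta))/r\longrightarrow M_\theta(\theta).$$
By compactness and uniqueness of the minimizer, $\hat\theta_r\to\theta$ in probability. By (2.2) and bounded convergence,
$$V_\theta(b_r,\psi_\theta^{g^*})\le\frac{1+\|d_\theta\|+2\|v_\theta\|}{r}+E\|d_\theta-d_{\hat\theta_r}\|\longrightarrow0 .$$
Apply Theorem 3.1 and Lemma 2.1(b). Q.E.D.

**Remark 3.1.** Theorem 3.2 contains the existence assertion of [13, Theorem 4.2], read with the moment bound on $\tau$ that the use of the strong law there also requires. The function $\phi$ of [13] is $-d_\theta$. Take $(m,\delta)$ to be the informative pair of [13]. Hypothesis B1 there makes $M_\theta$ continuous. In the notation of [13], B2, B3 and Remark 2.1 give
$$M_\theta(\theta)-M_\theta(\theta')\le\tau_*\int\bar m(x,\theta,\theta')\,\gamma(dx|\theta)<0\qquad(\theta'\ne\theta).$$
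Our policy is not the one constructed in [13].

## 4. Confounded Parameters and the Adaptive Policy

We now dispense with the contrast function. Throughout this section we assume the following, in addition to Conditions 1 and 2.

**A1.** $\Theta$ is a σ-compact metric space.

**A2.** For each fixed $(x,a)\in K$, the numbers $c_\theta(x,a)$, $\tau_\theta(x,a)$ and $Q^S(D|x,a,\theta)$, for every Borel $D$, are continuous in $\theta$. Moreover $Q(\cdot|x,a,\theta)$ is weakly continuous in $\theta$.

No continuity in $(x,a)$ and no uniformity in $(x,a)$ is required. Write $\Theta$ as an increasing union of compact sets $\Gamma_r$, and put $\Theta_r=\{\theta\in\Gamma_r:B(\theta)\le r\}$.

**Lemma 4.1.** The sets $\Theta_r$ are compact and increase to $\Theta$. Let $\pi$ be a Markov policy, and let $\psi(x,a,\theta)$ be bounded, Borel in $(x,a)$ and continuous in $\theta$. Then $E^{\nu_\theta}_{\theta,\pi}\psi(X_t,\Delta_t,\theta)$ is continuous on each $\Theta_r$.

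*Proof:* If probabilities $\mu_i$ converge setwise to $\mu$, and $f_i\to f$ pointwise and boundedly, then $\int f_i\,d\mu_i\to\int f\,d\mu$ [16, Chapter 11, Proposition 18]. This remains true for universally measurable functions, since they can be replaced by Borel versions with respect to $\mu+\sum_i2^{-i}\mu_i$.

By this fact, A2 and induction on $t$, the function $E^x_{\theta,\pi}\psi(X_t,\Delta_t,\theta)$ is continuous in $\theta$ for each $x$. In particular $P^t_\theta(D|x)$ is continuous in $\theta$.

Let $\theta_i\in\Theta_r$ and $\theta_i\to\theta$. By (2.1),
$$\limsup_i|\nu_{\theta_i}(D)-\nu_\theta(D)|\le(r+B(\theta))/n\quad\text{for every }n.$$
So $\nu_{\theta_i}\to\nu_\theta$ setwise. Passing to the limit in (2.1) gives $B(\theta)\le r$, and hence $\Theta_r$ is closed. One more application of the fact above gives the last assertion. Q.E.D.

**Definition.** Two parameters $\theta,\theta'$ are *confounded* if there is an initial distribution $\mu$ such that $P^\mu_{\theta,\pi}=P^\mu_{\theta',\pi}$ for every policy $\pi$.

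Call a test *simple* if $u=1_D(x,a)\,w(z,x')$, with $D\subset K$ Borel and $w:Z\times S\to[0,1]$ continuous. By A2 and Lemma 4.1, the value of a simple test is continuous on each $\Theta_r$.

We also use the Derman–Strauch theorem (see [20]). For given $\theta$, $\mu$ and $\pi$, it provides a Markov policy under which each pair $(X_t,\Delta_t)$ has the same law as under $\pi$.

**Lemma 4.2.** The following are equivalent.

(a) $\theta$ and $\theta'$ are confounded.

(b) $\nu_\theta=\nu_{\theta'}$, and $P^{\nu_\theta}_{\theta,\pi}=P^{\nu_\theta}_{\theta',\pi}$ for every $\pi$.

(c) $y_e(\theta)=y_e(\theta')$ for every simple test $e$.

*Proof:* Clearly (b) implies (a) and (c).

Assume (a). Use $\delta$ for $t$ steps and then start $\pi$ afresh. The process from time $t$ on has the same law under both parameters, so
$$P^{\mu P_\theta^t}_{\theta,\pi}=P^{\mu P_{\theta'}^t}_{\theta',\pi}.$$
Average over $t<k$ and let $k\to\infty$. By (2.1) we obtain $P^{\nu_\theta}_{\theta,\pi}=P^{\nu_{\theta'}}_{\theta',\pi}$, which is (b).

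Assume (c). Taking $w=1$ shows that $\nu_\theta=\nu_{\theta'}$. It also shows that, starting from this distribution and under any Markov policy, $(X_t,\Delta_t)$ has the same law for both parameters. Now let $w$ run through a countable measure-determining family. We find that this law gives mass zero to the Borel set
$$N=\{(x,a):Q(\cdot|x,a,\theta)\ne Q(\cdot|x,a,\theta')\}.$$
By the Derman–Strauch theorem, $P^{\nu_\theta}_{\theta,\pi}((X_t,\Delta_t)\in N)=0$ for every policy $\pi$ and every $t$. By induction on $t$, the histories, including the auxiliary variables, have the same law under $\theta$ and $\theta'$. This is (b). Q.E.D.

Thus confounding is an equivalence relation. We write $[\theta]$ for the class of $\theta$. By (c), each set $[\theta]\cap\Theta_r$ is compact, so every class is a Borel set.

Let $\Lambda$ be the set of Borel probabilities on $\Theta$ that are concentrated on a single class. Let $\lambda\in\Lambda$, let $\theta_0$ be a member of its class, and let $h$ be bounded and Borel. By A2, $c_\theta(x,a)$ and $\tau_\theta(x,a)$ are jointly Borel in $(x,a,\theta)$. Define
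$$\psi_\lambda^h(x,a)=\int\psi^h_\theta(x,a)\,\lambda(d\theta),\qquad J(\lambda,h)=\liminf_{n\to\infty}\ \inf_\pi V_{\theta_0}\big((\pi,n),\psi_\lambda^h\big). \tag{4.1}$$
So $J(\lambda,h)$ is the optimal average cost per stage of an ordinary Markov decision process with a known law of motion and the known cost $\psi^h_\lambda$, started from $\nu_{\theta_0}$. By the Derman–Strauch theorem, Markov policies suffice in (4.1). By Lemma 4.2 and Fubini's theorem,
$$V_{\theta_0}(b,\psi_\lambda^h)=\int V_\theta(b,\psi^h_\theta)\,\lambda(d\theta). \tag{4.2}$$
In particular, the choice of $\theta_0$ does not matter.

Call a bounded function $h$ *regular* if it is the pointwise limit of a non-increasing sequence of bounded lower semicontinuous functions $h_r$. If $h=\limsup_if_i$ with $f_i$ continuous and uniformly bounded, then $h$ is regular: take $h_r=\sup_{i\ge r}f_i$. So every bounded Baire-one function is regular.

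**Theorem 4.1.** Assume Conditions 1 and 2, A1 and A2. A regular function $h$ is attainable if and only if
$$J(\lambda,h)\le0\quad\text{for every }\lambda\in\Lambda. \tag{4.3}$$

*Proof:* Suppose that $h$ is attainable, and take the blocks $b_r$ of Theorem 3.1(c). By (4.2) and Fatou's lemma,
$$J(\lambda,h)\le\limsup_r\int V_\theta(b_r,\psi_\theta^h)\,\lambda(d\theta)\le0 .$$

Conversely, assume (4.3). Let $h_r\downarrow h$ be as in the definition of regularity. Put $\psi^r_\theta=\psi_\theta^{h_r}$, so that $\psi^r_\theta\le\psi^h_\theta$. Let $H$ bound $\|\psi^r_\theta\|$ for all $r$ and $\theta$. For each $r$ with $\Theta_r\neq\emptyset$ we construct a block $b_r$ in three steps.

*Step 1: one mixture of blocks for each class.* Let $\mathcal P$ be the convex set of finitely supported probabilities on the blocks that have a Markov policy and a horizon of at least $r^4$. For $q\in\mathcal P$ put
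$$G_q(\theta)=\sum_bq(b)V_\theta(b,\psi_\theta^r)=\sum_bq(b)\{V_\theta(b,c_\theta)-h_r(\theta)V_\theta(b,\tau_\theta)\}.$$
By Lemma 4.1, $V_\theta(b,c_\theta)$ and $V_\theta(b,\tau_\theta)$ are continuous on $\Theta_r$, and the latter is positive. Hence $G_q$ is upper semicontinuous on $\Theta_r$.

Fix $\theta_0\in\Theta_r$ and put $C=[\theta_0]\cap\Theta_r$. For each probability $\lambda$ on $C$, (4.1)–(4.3) give
$$\inf_{q\in\mathcal P}\int G_q\,d\lambda\le J(\lambda,h)\le0 .$$
The probabilities on $C$ form a weakly compact convex set. The integral $\int G_q\,d\lambda$ is affine in each of $q$ and $\lambda$, and upper semicontinuous in $\lambda$. Under these hypotheses Fan's minimax theorem [6, Theorem 2] gives
$$\inf_q\max_\lambda\int G_q\,d\lambda=\max_\lambda\inf_q\int G_q\,d\lambda\le0 .$$
So there is $q[\theta_0]\in\mathcal P$ such that $G_{q[\theta_0]}<1/r$ everywhere on $C$.

*Step 2: selecting a mixture from finitely many tests.* The set
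$$D(\theta_0)=\{\theta\in\Theta_r:G_{q[\theta_0]}(\theta)\ge1/r\}$$
is compact and disjoint from $[\theta_0]$. By Lemma 4.2, each of its points is separated from $\theta_0$ by a simple test. By continuity and compactness, there are a finite non-empty set $\mathcal E(\theta_0)$ of simple tests and a number $\eta(\theta_0)>0$ such that
$$\max_{e\in\mathcal E(\theta_0)}|y_e(\theta)-y_e(\theta_0)|\ge3\eta(\theta_0)\quad\text{for all }\theta\in D(\theta_0). \tag{4.4}$$

The set of $\theta\in\Theta_r$ for which this maximum is less than $\eta(\theta_0)$ is a relatively open neighbourhood of $\theta_0$. Choose $\theta_1,\dots,\theta_s$ whose neighbourhoods cover $\Theta_r$. Put $\mathcal E=\bigcup_i\mathcal E(\theta_i)$ and $\eta=\min_i\eta(\theta_i)$.

By Lemma 3.2 and Markov's inequality, there is an estimation procedure of fixed duration $T_r$ such that, for every $\theta\in\Theta_r$, the event
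$$\max_{e\in\mathcal E}|\hat y_e-y_e(\theta)|<\eta \tag{4.5}$$
has probability at least $1-1/r$. Let $I$ be the first index $i$ with
$$\max_{e\in\mathcal E(\theta_i)}|\hat y_e-y_e(\theta_i)|<2\eta(\theta_i),$$
and let $I=1$ if there is none.

On the event (4.5) such an index exists, because the neighbourhoods cover $\Theta_r$. The triangle inequality and (4.4) then show that $\theta\notin D(\theta_I)$. Therefore
$$E\,G_{q[\theta_I]}(\theta)\le(1+H)/r\quad\text{for all }\theta\in\Theta_r. \tag{4.6}$$

*Step 3: the block $b_r$.* The policy $\pi^r$ performs this estimation, draws a block $b$ from $q[\theta_I]$, and then repeats cycles of $b$. Only finitely many blocks can be drawn. Let $L_r$ be the greatest length of their cycles, and put $n_r=r(T_r+L_r)$ and $b_r=(\pi^r,n_r)$.

Let $\theta\in\Theta_r$, and condition on the history up to and including the draw of $b$. All but at most $n_r/r$ of the first $n_r$ steps belong to complete cycles of $b$. Since $B(\theta)\le r$ and the horizon of $b$ is at least $r^4$, Lemma 3.1 shows that the conditional mean of $n_r^{-1}\sum_{t<n_r}\psi_\theta^r(X_t,\Delta_t)$ is at most
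$$V_\theta(b,\psi^r_\theta)+\frac{2H(1+r)}{r^2}+\frac{2H}{r}.$$
Taking expectations and using (4.6), we get $V_\theta(b_r,\psi^r_\theta)\le(1+7H)/r$.

Finally, $\psi^h_\theta\le\psi^r_\theta+\tau^*(h_r(\theta)-h(\theta))$, and each $\theta$ lies in $\Theta_r$ for all large $r$. Hence
$$\limsup_rV_\theta(b_r,\psi_\theta^h)\le\lim_r\Big\{\frac{1+7H}{r}+\tau^*\big(h_r(\theta)-h(\theta)\big)\Big\}=0 .$$
By Theorem 3.1, $h$ is attainable. Q.E.D.

The function $g^*$ need not be continuous under A2. The next lemma shows that Theorem 4.1 applies to it nevertheless.

**Lemma 4.3.** Under Condition(\*), $g^*$ is regular, and $J(\lambda,g^*)\ge0$ for all $\lambda\in\Lambda$.

*Proof:* Let $H$ bound $\|\psi_\theta^{g^*}\|$ for all $\theta$, and let $b=(\pi,n)$ be any block. Perform $j$ cycles of $b$. By (2.2), the expected sum of $\psi^{g^*}_\theta$ is at least $-2\|v_\theta\|$. Letting $j\to\infty$ and using Lemma 3.1, we obtain
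$$V_\theta(b,\psi_\theta^{g^*})\ge-2H(1+r)/\sqrt n\qquad(\theta\in\Theta_r). \tag{4.7}$$
Consequently, on $\Theta_r$,
$$g^*(\theta)\le\frac{V_\theta(b,c_\theta)}{V_\theta(b,\tau_\theta)}+\frac{2H(1+r)}{\tau_*\sqrt n}. \tag{4.8}$$

For Markov blocks the right side is continuous on $\Theta_r$. Its infimum over these blocks is $g^*(\theta)$, as is seen from (2.2) by using $\varepsilon$-minimizers and long horizons. By Lindelöf's theorem, countably many blocks give the same infimum at every point of $\Theta_r$.

Extend these countably many functions by $+\infty$ outside the closed set $\Theta_r$. The extensions are lower semicontinuous on $\Theta$. Enumerate them, for all $r$ together, as $f_1,f_2,\dots$. Then $\min\{C_0/\tau_*,f_1,\dots,f_i\}$ decreases to $g^*$, so $g^*$ is regular.

By (4.2) and (4.7), $J(\lambda,g^*)\ge-H\lambda(\Theta\setminus\Theta_r)$. Let $r\to\infty$. Q.E.D.

**Theorem 4.2.** Assume Conditions (\*), 1 and 2, A1 and A2.

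(a) An average-optimal policy exists if and only if $J(\lambda,g^*)=0$ for every $\lambda\in\Lambda$.

(b) In all cases the minimum
$$\rho^*=\min\{\rho\ge0:J(\lambda,g^*+\rho)\le0\text{ for all }\lambda\in\Lambda\}$$
exists. One policy satisfies $\limsup W_T(\theta)\le g^*(\theta)+\rho^*$ almost surely for all $\theta$ and $x$, and no policy does so with a smaller constant. If $\tau_\theta\equiv1$, then $\rho^*=\sup_{\lambda\in\Lambda}J(\lambda,g^*)$.

*Proof:* Part (a) follows from Lemma 2.1(b), Lemma 4.3 and Theorem 4.1.

The set in (b) contains $2C_0/\tau_*$. It is closed, since $J(\lambda,g^*+\rho)$ is $\tau^*$-Lipschitz in $\rho$. Each function $g^*+\rho$ is regular, so Theorem 4.1 applies to it. Negative constants are excluded by Lemma 2.1(b). If $\tau_\theta\equiv1$, then $J(\lambda,g^*+\rho)=J(\lambda,g^*)-\rho$. Q.E.D.

**Remark 4.1.** The condition in (a) holds whenever $V_\theta(b,c_\theta)$ and $V_\theta(b,\tau_\theta)$ are constant on classes for every $b$. Indeed, (2.2) gives
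$$g^*(\theta)=\lim_n\inf_\pi\frac{V_\theta((\pi,n),c_\theta)}{V_\theta((\pi,n),\tau_\theta)},$$
so $g^*$ is then constant on classes. An $\varepsilon$-minimizer for one member of a class therefore serves all its members. This covers identifiable families, and families in which $c(x,a,z,x',\theta)$ and $\tau(x,a,z,x',\theta)$ do not involve $\theta$.

In general it is not enough to examine pairs of parameters. Take one state, no observations, $\tau\equiv1$, $\Theta=A=\{1,2,3\}$ and cost $1_{\{a=\theta\}}$. Any two parameters have a common optimal action, but $\rho^*=1/3$.

**Remark 4.2.** If $Q$ itself is setwise continuous in $\theta$, then Theorem 4.1 describes all attainable functions: they are the bounded functions that lie above some regular function satisfying (4.3).

To see this, let $h$ be attainable and take $b_r$ from Theorem 3.1(c). Let $R_r(\theta)$ be the ratio of the expected cost to the expected time in one cycle of $b_r$, started from a fixed state. The induction in Lemma 4.1, applied to histories, shows that $R_r$ is continuous. So $h'=\limsup_rR_r$ is regular. By Lemma 3.1, $h'\le h$, and the same blocks satisfy Theorem 3.1(c) for $h'$.

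**Remark 4.3.** None of σ-compactness, continuity of the cost, and Condition 2 can be omitted from Theorem 4.2(a). In both examples below $A=\{0,1\}$, $\tau\equiv1$, $v_\theta=0$ and $g^*=0$. No two distinct parameters are confounded, so the condition in (a) holds (with any initial distribution in (4.1)).

(i) Take one state and independent Bernoulli$(\theta)$ observations, with $\theta\in[0,1]$. The cost is $1$ if $a\ne1_{\mathbb Q}(\theta)$ and $0$ otherwise. Under any policy, the expected frequency of action $1$ in the first $T$ steps is a polynomial in $\theta$. Under an average-optimal policy these polynomials would converge pointwise to $1_{\mathbb Q}$, contrary to Baire's theorem. This is the obstruction familiar from hypothesis testing [4].

With the usual topology on $\Theta$, only the continuity of the cost fails. If instead $\Theta$ is the topological sum of the irrationals and the discrete set of rationals, then $\Theta$ is Polish and only σ-compactness fails.

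(ii) Take $S=\{0,1,\dots\}$, $X_{t+1}=X_t+1$, $\Theta=\{0,1\}$ and cost $1_{\{a\ne\theta\}}$. The observation at state $x$ is Bernoulli$(1/2+\theta2^{-x-2})$. Only Condition 2 fails. By Kakutani's theorem on product measures, the two laws of the process are equivalent under every policy. So the frequency of action $1$ cannot tend to $0$ under one law and to $1$ under the other.

## 5. Age Replacement with an Unobserved Failure Cost

We return to the replacement model of [13, Section 5]. We now suppose that the cost $\kappa$ of a failure is unknown and is never observed, as may happen when it includes a loss of goodwill.

There is one state. The action is a planned replacement age $a\in[a_0,\infty]$, where $a_0>0$. The observation $z$ is the minimum of $a$ and the lifetime of the unit, and the holding time is $z$. The cost is $\kappa$ if $z<a$, and a known amount $c_2>0$ otherwise. It is known that $\kappa\in[\kappa_1,\kappa_2]$, where $c_2<\kappa_1<\kappa_2$.

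The lifetime distribution $F$ belongs to a set $\mathcal F$ of continuous distribution functions on $(0,\infty)$ that is σ-compact in the supremum norm. We assume that, for some constants $M_1,M_2>0$,
$$\int_0^{a_0}(1-F(z))\,dz\ge M_1,\qquad\int z^2\,dF(z)\le M_2\qquad(F\in\mathcal F).$$
For $\theta=(\kappa,F)$ we have
$$c_\theta(a)=c_2+(\kappa-c_2)F(a),\qquad\tau_\theta(a)=\int_0^a(1-F(z))\,dz .$$
For any $s>0$, replacing $F$ by $F'$ changes $\tau_\theta(a)$ by at most $s\|F-F'\|+M_2/s$. Hence $c_\theta$ and $\tau_\theta$ are continuous in $\theta$, uniformly in $a$.

All the assumptions of Theorem 4.2 hold, with $v_\theta=0$ and $g^*(\theta)=\inf_ac_\theta(a)/\tau_\theta(a)$. The function $g^*$ is continuous, and it is concave in $\kappa$. Let
$$\rho(F)=\max_{0\le s\le1}\Big\{g^*\big((1-s)\kappa_1+s\kappa_2,F\big)-(1-s)g^*(\kappa_1,F)-s\,g^*(\kappa_2,F)\Big\}$$
be its greatest height above its chord. This is a bounded continuous function of $F$.

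**Theorem 5.1.** In this model one policy satisfies
$$\limsup_{T\to\infty}W_T(\kappa,F)\le g^*(\kappa,F)+\rho(F)\quad\text{a.s. for all }(\kappa,F).$$
For no $F$ can $\rho(F)$ be replaced by a smaller number valid for all $\kappa$, even if $F$ is known. In particular, an average-optimal policy exists if and only if $g^*(\cdot,F)$ is affine on $[\kappa_1,\kappa_2]$ for every $F\in\mathcal F$.

*Proof:* The action $a=\infty$ yields an observation with distribution $F$, and $\kappa$ does not affect the observations. So the classes are the sets $[\kappa_1,\kappa_2]\times\{F\}$.

Let $\lambda$ be a probability on such a class, and let $\bar\kappa$ be the mean of $\kappa$. Since there is only one state,
$$J(\lambda,h)=\inf_a\Big\{c_{(\bar\kappa,F)}(a)-\tau_{(\bar\kappa,F)}(a)\int h\,d\lambda\Big\}.$$
Thus $J(\lambda,h)\le0$ if and only if $\int h\,d\lambda\ge g^*(\bar\kappa,F)$.

By concavity, $\int g^*\,d\lambda$ is at least the value of the chord at $\bar\kappa$, with equality when $\lambda$ is carried by the two endpoints. Therefore
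$$\max_\lambda\Big\{g^*(\bar\kappa,F)-\int g^*\,d\lambda\Big\}=\rho(F).$$
Theorem 4.1, applied to $h=g^*+\rho(F)$, gives the first assertion. Applied to the subfamily with $F$ fixed, it gives the second. The last assertion follows because a concave function is affine exactly when it coincides with its chord. Q.E.D.

**Remark 5.1.** For an exponential lifetime the action $a=\infty$ is optimal for all $\kappa$, so $\rho(F)=0$.

For a lifetime uniform on $(0,1)$, put $\sigma(\kappa)=\sqrt{c_2(2\kappa-c_2)}$ and $\sigma_i=\sigma(\kappa_i)$, and suppose that $a_0\le2c_2/(c_2+\sigma_2)$. The optimal age is $2c_2/(c_2+\sigma(\kappa))$, and $g^*(\kappa,F)=\kappa+\sigma(\kappa)$. Hence the exact price of not observing the failure cost is
$$\rho(F)=\frac{(\sigma_2-\sigma_1)^2}{4(\sigma_1+\sigma_2)} .$$
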